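\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{array}
\usepackage{cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{0}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{exmpl}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}

\begin{document}

\title{A Short Proof of the Bidistance Bound for Binary Asymmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Fan, Tang and Zhou bounded the average error probability of maximum-likelihood decoding over a binary asymmetric channel in terms of the asymmetric Hamming bidistance (AHB) distribution of the code.
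We give a short, lemma-free proof of their bound for all crossover probabilities $p,q>0$ with $p+q<1$.
It rests on one observation: at a position where two codewords differ, an error multiplies their likelihood ratio by a constant that does not depend on the direction of the error.
We also shorten the proofs of the three theorems in which those authors compute AHB distributions.
For projective two-weight codes with the zero word removed, one equation in one unknown replaces the theory of strongly regular graphs.
A single count handles three-weight linear codes whose dual has four coset weight distributions, again with the zero word removed, and a complementation rule handles four families of codes from symmetric designs.
\end{abstract}

\begin{IEEEkeywords}
Binary asymmetric channel, asymmetric Hamming bidistance, union bound, few-weight code, symmetric design.
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}

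\IEEEPARstart{T}{he} \emph{binary asymmetric channel} (BAC) describes transmission or storage in which one of the two symbols is more fragile than the other.
It acts on each coordinate independently, according to
\begin{equation*}
\Pr(1|0)=p,\qquad \Pr(0|0)=1-p,\qquad \Pr(0|1)=q,\qquad \Pr(1|1)=1-q,
\end{equation*}
where the first argument is the output and the second is the input.
We assume throughout that $p,q>0$ and $p+q<1$.
This includes the range $0<p\le q<1/2$ considered in \cite{WFTZ}.

Several descriptions of \emph{maximum-likelihood decoding} (MLD) on the BAC are known.
Curto \emph{et al.} \cite[Section 3.4]{CIM} showed that the decoder maximizes the inner product with the received word, scaled by $\ln\frac{(1-p)(1-q)}{pq}$, minus a multiple of the codeword weight.
For two complementary codewords, Chen, Lin and Moser \cite{CLM} expressed it as a threshold test on a Hamming distance.
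Cotardo and Ravagnani \cite{CR}, using a channel parameter closely related to that of \cite{QCRF}, showed that it minimizes a discrepancy function, and they deduced two bounds on the error probability.

Recently, Wang, Fan, Tang and Zhou \cite{WFTZ} introduced the asymmetric Hamming bidistance (AHB), which records the two kinds of disagreement between binary words separately.
Their main theorem \cite[Theorem 1]{WFTZ} bounds the average error probability by a sum over the AHB distribution.
The proof goes through two lemmas.
The first counts the two kinds of channel error separately, expands the log-likelihood ratio over four classes of positions, and finds after regrouping that only the sum of the two counts matters.
The second evaluates the pairwise error probability by summing out the remaining coordinates.

In this paper, we prove that theorem directly.
We start from the noiseless output and insert the errors one at a time.
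Every error that affects the likelihood ratio multiplies it by the same constant, so the ratio is a geometric function of a single error count.
The four-class expansion, the regrouping and the summation over received words are then unnecessary.
The original proof is also elementary, and we keep its union bound and its binomial error counts, both of which are visible in the statement of the theorem.
The threshold form of the pairwise test is known from \cite{CLM,WFTZ}, and the constant is the one in \cite{CIM}. Our contribution is the shorter derivation.

The other three theorems of \cite{WFTZ} evaluate AHB distributions, and we reprove them too.
The saving is largest for projective two-weight codes with the zero word removed.
There \cite{WFTZ} uses Delsarte's strongly regular graph and its eigenvalues \cite{D72}, converts between two adjacency matrices, and treats eight cases.
An elementary route to the graph parameters is due to Byrne, Greferath and Honold \cite{BGH} and Honold \cite{H}; the latter feeds a correlation identity for weights into successive linear systems.
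We use a binary form of that identity, written as a sum of squared weight differences, so that only one unknown remains.
For the three-weight codes of \cite{WFTZ}, one count replaces 27 cases, and the four families from symmetric designs are treated together.
No result of \cite{WFTZ} is used in any proof.

Section \ref{sec:2} fixes the notation, and Section \ref{sec:3} contains the whole proof of the main theorem.
Sections \ref{sec:4} and \ref{sec:5}, which are independent of it, treat few-weight codes and codes from designs.
Section \ref{sec:6} sums up.

\section{Preliminaries}\label{sec:2}

\subsection{Binary Codes and Their Bidistance Distributions}

A \emph{code} is a set $C\subseteq\F_2^n$ of at least two words.
We write $\supp(\bx)=\{i:x_i=1\}$ and $\wt(\bx)=|\supp(\bx)|$.
An $[n,k]$ code is a linear code of dimension $k$. It is \emph{projective} if its dual $C^\perp$ has no word of weight $1$ or $2$.
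For $\alpha,\beta\in\F_2$, let $d_{\alpha\beta}(\bx,\by)=|\{i:x_i=\alpha,\ y_i=\beta\}|$.

\begin{definition}[\cite{WFTZ}]
The asymmetric Hamming bidistance of $\bx,\by\in\F_2^n$ is $d_A(\bx,\by)=(d_{10}(\bx,\by),d_{01}(\bx,\by))$.
The AHB distribution of a code $C$ consists of the frequencies
\[
A(a,b)=|\{(\bx,\by)\in C\times C: d_A(\bx,\by)=(a,b)\}|,\qquad (a,b)\ne(0,0).
\]
\end{definition}

When a distribution is given as a list, entries of frequency zero are dropped and the frequencies of equal bidistances are added.

\subsection{Maximum Likelihood Decoding and Error Probability}

If $\bx$ is sent, then $\by$ is received with probability $\Pr(\by|\bx)=\prod_i\Pr(y_i|x_i)$.
The decoder returns the codeword of largest likelihood if it is unique, and fails otherwise.
Thus decoding is unsuccessful exactly when
\begin{equation}\label{eq:fail}
\Pr(\by|\bx')\ge\Pr(\by|\bx)\quad\text{for some }\bx'\in C\setminus\{\bx\}.
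\end{equation}
The \emph{average error probability} $P_e(C)$ is the probability of (\ref{eq:fail}) when $\bx$ is uniform on $C$.
Define $\theta$ and $\gamma$ by
\begin{equation}\label{eq:gamma}
\theta=\frac{q}{1-p},\qquad \theta^{\gamma}=\frac{p}{1-q}.
\end{equation}
Both fractions lie in $(0,1)$, so $\gamma>0$. This $\gamma$ is the channel parameter of \cite{CR,WFTZ}.

\section{A Short Proof of the Bound on the Average Error Probability}\label{sec:3}

The following is \cite[Theorem 1]{WFTZ}, stated there for $0<p\le q<1/2$.

\begin{theorem}\label{thm:main}
Let $p,q>0$ with $p+q<1$. Every code $C\subseteq\F_2^n$ satisfies
\[
P_e(C)\le\frac1{|C|}\sum_{(a,b)\ne(0,0)}A(a,b)\,P(a,b),
\]
where
\[
P(a,b)=\sum_{\substack{0\le i\le a,\ 0\le j\le b\\ i+j\ge\lceil (a\gamma+b)/(\gamma+1)\rceil}}
\binom ai q^i(1-q)^{a-i}\binom bj p^j(1-p)^{b-j}.
\]
\end{theorem}

\begin{proof}
Send $\bx$, fix another codeword $\bx'$ with $d_A(\bx,\bx')=(a,b)$, and consider the ratio $\Pr(\by|\bx')/\Pr(\by|\bx)$.
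At $\by=\bx$ it equals $\theta^{a\gamma+b}$, by (\ref{eq:gamma}).
An error at a position where $\bx$ and $\bx'$ agree leaves it unchanged.
An error at a position $\ell$ where they differ turns $y_\ell$ from $x_\ell$ into $x'_\ell$, and so multiplies it by
\[
\frac{\Pr(x'_\ell|x'_\ell)\Pr(x_\ell|x_\ell)}{\Pr(x'_\ell|x_\ell)\Pr(x_\ell|x'_\ell)}=\frac{(1-p)(1-q)}{pq}=\theta^{-(\gamma+1)}.
\]
Hence, if $K$ errors fall on these $a+b$ positions,
\begin{equation}\label{eq:ratio}
\frac{\Pr(\by|\bx')}{\Pr(\by|\bx)}=\theta^{\,a\gamma+b-(\gamma+1)K}.
\end{equation}
Since $\theta<1$, this is at least $1$ exactly when $K\ge(a\gamma+b)/(\gamma+1)$.
That event has probability $P(a,b)$, because $K$ is the sum of independent $\operatorname{Bin}(a,q)$ and $\operatorname{Bin}(b,p)$ variables.
By (\ref{eq:fail}), summing over $\bx'$ and averaging over $\bx$ gives the bound.
\end{proof}

\begin{remark}
Let $\delta_\gamma(C)$ be the least value of $a\gamma+b$ over ordered pairs of distinct codewords.
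As $K$ is at most the total number of errors, (\ref{eq:ratio}) also shows that any pattern of fewer than $\delta_\gamma(C)/(\gamma+1)$ errors is corrected.
This is the criterion behind the first bound of Cotardo and Ravagnani, who obtained it from a triangle inequality \cite[Proposition 2.14 and Remark 2.18]{CR}.
\end{remark}

\section{Bidistance Distributions of Few-Weight Codes}\label{sec:4}

Let $C$ be a binary $[n,k]$ code with nonzero weights $w_1<w_2<\cdots$, and let $v_h$ be the number of codewords of weight $w_h$.
Each ordered pair of distinct nonzero codewords can be written uniquely as $(\bx,\bx+\bz)$ with $\bz\in C\setminus\{\bo\}$ and $\bx\in C\setminus\{\bo,\bz\}$.
We count these pairs with $\bz$ held fixed. Put
\[
s_{\bz}(\bx)=\wt(\bx+\bz)-\wt(\bx)=\sum_{i\in\supp(\bz)}(-1)^{x_i}.
\]
The pair has $d_{01}+d_{10}=\wt(\bz)$ and $d_{01}-d_{10}=s_{\bz}(\bx)$, so
\begin{equation}\label{eq:dA}
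d_A(\bx,\bx+\bz)=\left(\frac{\wt(\bz)-s_{\bz}(\bx)}2,\ \frac{\wt(\bz)+s_{\bz}(\bx)}2\right).
\end{equation}
This relation between weights and bidistances is also the starting point in \cite{WFTZ}.

\subsection{Two-weight Codes via a Sum of Squares}

The next theorem is \cite[Theorem 2]{WFTZ} in a more compact form. Remark \ref{rem:srg} converts it to the original one.

\begin{theorem}\label{thm:two}
Let $C$ be a binary projective $[n,k]$ code with exactly two nonzero weights $w_1<w_2$. Put
\[
\Delta=w_2-w_1,\qquad m_h=\frac{w_h(2^{k-1}-w_h)}{\Delta^2}\quad(h=1,2).
\]
Then the AHB distribution of $C\setminus\{\bo\}$ consists, for $h=1,2$, of
\begin{itemize}
\item $\big(\frac{w_h-\Delta}2,\frac{w_h+\Delta}2\big)$ and $\big(\frac{w_h+\Delta}2,\frac{w_h-\Delta}2\big)$, each with frequency $v_hm_h$;
\item $\big(\frac{w_h}2,\frac{w_h}2\big)$, with frequency $v_h(2^k-2-2m_h)$.
\end{itemize}
\end{theorem}

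\begin{proof}
Fix $\bz\in C$ of weight $w_h$.
For $i\ne j$, projectivity makes $x_i+x_j$ a nonzero linear form on $C$, so $\sum_{\bx\in C}(-1)^{x_i+x_j}=0$.
Expanding the square therefore gives
\begin{equation}\label{eq:squares}
\sum_{\bx\in C}s_{\bz}(\bx)^2=2^kw_h.
\end{equation}
The words $\bo$ and $\bz$ contribute $w_h^2$ each.
On the other $2^k-2$ words, $s_{\bz}$ takes values in $\{0,\pm\Delta\}$.
The values $\Delta$ and $-\Delta$ occur there equally often, say $m$ times, since $\bx\mapsto\bx+\bz$ reverses the sign.
Thus $2w_h^2+2m\Delta^2=2^kw_h$, that is, $m=m_h$.
Now apply (\ref{eq:dA}) and sum over the $v_h$ choices of $\bz$.
\end{proof}

Identity (\ref{eq:squares}) is the binary form of the correlation identity mentioned in the introduction; it also follows from \cite[Lemma 8]{H}.

\begin{remark}\label{rem:srg}
Join two codewords if their distance is $w_1$.
In \cite{WFTZ} the frequencies are expressed through the numbers $\lambda$ and $\mu$ of common neighbors of adjacent and of nonadjacent vertices.
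By translation we may take the two vertices to be $\bo$ and $\bz$, with $\wt(\bz)=w_h$.
Among the codewords $\bx\ne\bz$ of weight $w_1$, exactly $m_h$ have $\wt(\bx+\bz)=w_2$, and the rest are the common neighbors.
Hence the graph is strongly regular, with
\begin{equation}\label{eq:lm}
\lambda=v_1-1-m_1,\qquad \mu=v_1-m_2.
\end{equation}
So $v_1m_1=v_1(v_1-\lambda-1)$ and $v_2m_2=v_2(v_1-\mu)$.
Counting the pairs of weights $(w_1,w_2)$ by their sum gives $v_1v_2=v_1m_1+v_2m_2$. Together with $2^k-1=v_1+v_2$, this yields
\begin{align*}
v_1(2^k-2-2m_1)&=v_1(v_1-1-m_1)+v_2m_2=v_1v_2+\lambda v_1-\mu v_2,\\
v_2(2^k-2-2m_2)&=v_2(v_2-1-m_2)+v_1m_1=v_2(v_2-v_1+\mu-1)+v_1(v_1-\lambda-1).
\end{align*}
These are the entries of \cite[Table I]{WFTZ}.
Finally, each coordinate equals $1$ in half of the codewords, so $v_1w_1+v_2w_2=2^{k-1}n$ and $v_1=((2^k-1)w_2-2^{k-1}n)/\Delta$.
Substituting into (\ref{eq:lm}) gives the values of $\lambda$ and $\mu$ used there:
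\begin{align*}
\Delta^2\lambda&=(2^k-2)w_2^2+(3-2^k)w_1w_2+2^{k-1}\big((n-1)w_1-nw_2\big),\\
\Delta^2\mu&=2^kw_2^2+(1-2^k)w_1w_2-2^{k-1}\big((n+1)w_2-nw_1\big).
\end{align*}
\end{remark}

\begin{exmpl}
The projective $[27,6]$ code of \cite[Example 6]{WFTZ} has $36$ words of weight $12$ and $27$ of weight $16$.
Here $m_1=12\cdot20/16=15$ and $m_2=16\cdot16/16=16$.
Thus $(4,8)$ and $(8,4)$ occur $540$ times each, and $(6,10)$ and $(10,6)$ occur $432$ times each.
The bidistances $(6,6)$ and $(8,8)$ occur $36\cdot32=1152$ and $27\cdot30=810$ times.
These agree with the values found there.
\end{exmpl}

\subsection{Three-weight Codes via Zero-Sum Triples}

The statement of \cite[Theorem 3]{WFTZ} involves the intersection numbers of an association scheme.
Their existence is due to Delsarte \cite{D73}. We include the standard character argument to keep the paper self-contained. Set $w_0=0$.

\begin{lemma}[Delsarte]\label{lem:D}
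Let $C$ be a binary linear code with exactly three nonzero weights, and suppose that the cosets of $C^\perp$ have exactly four distinct weight distributions.
Then, for $0\le i,j,h\le3$, the number
\[
p_{ij}^h=|\{\bx\in C:\wt(\bx)=w_i,\ \wt(\bx+\bz)=w_j\}|
\]
is the same for all $\bz\in C$ of weight $w_h$.
\end{lemma}

\begin{proof}
For $\bu\in\F_2^n$, orthogonality of characters gives
\[
F_i(\bu):=\sum_{\substack{\bx\in C\\ \wt(\bx)=w_i}}(-1)^{\bu\cdot\bx}
=\frac1{|C^\perp|}\sum_{\by\in\bu+C^\perp}\ \sum_{\substack{\bx\in\F_2^n\\ \wt(\bx)=w_i}}(-1)^{\by\cdot\bx}.
\]
The inner sum depends only on $\wt(\by)$, so $F_i(\bu)$ depends only on the weight distribution of $\bu+C^\perp$.
The real functions with this property form a four-dimensional algebra.
The functions $F_0,\dots,F_3$ are sums over disjoint nonempty sets of characters, so they are linearly independent and form a basis.
Hence $F_iF_j$ is a linear combination of them, and its coefficient of $(-1)^{\bu\cdot\bz}$ depends only on the weight of $\bz\in C$.
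This coefficient is the number in the statement.
\end{proof}

By translation invariance, the $p_{ij}^h$ are the intersection numbers of the distance scheme of $C$.

\begin{theorem}\label{thm:three}
Let $C$ be as in Lemma \ref{lem:D}.
The AHB distribution of $C\setminus\{\bo\}$ consists, for $i,j,h\in\{1,2,3\}$, of
\[
\left(\frac{w_h+w_i-w_j}2,\ \frac{w_h-w_i+w_j}2\right)\quad\text{with frequency}\quad T_{ijh}=v_hp_{ij}^h.
\]
Moreover, $T_{ijh}$ is symmetric in its three indices, and $T_{123}=v_1v_2-v_1p_{12}^1-v_2p_{12}^2$.
\end{theorem}

\begin{proof}
Choosing $\bz$ first shows that $T_{ijh}$ counts the triples $(\bx,\by,\bz)\in C^3$ of weights $(w_i,w_j,w_h)$ with $\bx+\by+\bz=\bo$.
This gives the symmetry, and (\ref{eq:dA}) gives $d_A(\bx,\by)$.
Choosing $\bx$ and $\by$ first shows that $T_{121}+T_{122}+T_{123}=v_1v_2$.
\end{proof}

To read off \cite[Table III]{WFTZ}, note that the terms with $i=j$ give $(\frac{w_h}2,\frac{w_h}2)$ the frequency $\sum_iT_{iih}=\sum_iv_ip_{ih}^i$.
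The $18$ terms with $i\ne j$ are the remaining entries, and the six with distinct indices all have frequency $T_{123}$.

\section{Bidistance Distributions of Codes from Symmetric Designs}\label{sec:5}

In this section $v,k,\lambda$ are design parameters, with $2\le k<v$.
A \emph{symmetric $(v,k,\lambda)$ design} (SBIBD) has $v$ points and $v$ blocks of size $k$, and any two points lie in exactly $\lambda$ blocks.
We use two textbook facts \cite{BJL}: each point lies in $k$ blocks, and distinct blocks meet in $\lambda$ points.
Sets are identified with their incidence vectors, and a bar denotes the complement.

\begin{construction}[\cite{ZWC}]\label{con}
Given a symmetric $(v,k,\lambda)$ design with $v\ge2k$ and a point $g$, define four codes:
\begin{enumerate}
\item $\mathcal C_1$ consists of the blocks;
\item $\mathcal C_2$ consists of the blocks and their complements;
\item $\mathcal C_3$ arises from $\mathcal C_2$ by appending $1$ to each block and $0$ to each complement;
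\item $\mathcal C_4$ consists of the words of $\mathcal C_2$ that contain $g$, with coordinate $g$ deleted.
\end{enumerate}
\end{construction}

The following is \cite[Theorem 4]{WFTZ}.

\begin{theorem}\label{thm:design}
Put $\nu=v-2k+\lambda$. The AHB distributions of the codes in Construction \ref{con} are as follows.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c}
\hline
\text{Code}&\text{Bidistances}&\text{Frequency of each}\\ \hline
\mathcal C_1&(k-\lambda,k-\lambda)&v(v-1)\\ \hline
&(k-\lambda,k-\lambda)&2v(v-1)\\
\mathcal C_2&(\lambda,\nu),\ (\nu,\lambda)&v(v-1)\\
&(k,v-k),\ (v-k,k)&v\\ \hline
&(k-\lambda,k-\lambda)&2v(v-1)\\
\mathcal C_3&(\lambda+1,\nu),\ (\nu,\lambda+1)&v(v-1)\\
&(k+1,v-k),\ (v-k,k+1)&v\\ \hline
\mathcal C_4&(k-\lambda,k-\lambda)&k(k-1)+(v-k)(v-k-1)\\
&(\lambda,\nu),\ (\nu,\lambda)&k(v-k)\\ \hline
\end{array}
\]
\end{theorem}

\begin{proof}
For blocks $\bx,\by$, the vector $(d_{11},d_{10},d_{01},d_{00})$ equals $(\lambda,k-\lambda,k-\lambda,\nu)$ for the $v(v-1)$ pairs with $\bx\ne\by$, and $(k,0,0,v-k)$ for the $v$ pairs with $\bx=\by$.
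Complementation only permutes these four numbers:
\[
d_A(\bx,\by)=(d_{10},d_{01}),\quad d_A(\bar\bx,\bar\by)=(d_{01},d_{10}),\quad
d_A(\bx,\bar\by)=(d_{11},d_{00}),\quad d_A(\bar\bx,\by)=(d_{00},d_{11}).
\]
This settles $\mathcal C_1$ and $\mathcal C_2$.
The extra coordinate of $\mathcal C_3$ adds $(1,0)$ to the third bidistance and $(0,1)$ to the fourth.
For $\mathcal C_4$ we keep the $k$ blocks through $g$ and the complements of the other $v-k$ blocks, and deleting the constant coordinate $g$ changes no bidistance.
The four kinds of pairs then occur $k(k-1)$, $(v-k)(v-k-1)$, $k(v-k)$ and $k(v-k)$ times, always with $\bx\ne\by$.
\end{proof}

\section{Conclusion}\label{sec:6}

For $p,q>0$ with $p+q<1$, the bound of Wang, Fan, Tang and Zhou follows in a few lines from the fact that errors in either direction, at positions where two codewords differ, scale their likelihood ratio equally.
Their formulas for AHB distributions also have short direct proofs.
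In the projective two-weight case, a single sum of squares gives the distribution, and the parameters of the strongly regular graph come out as a consequence.

\end{document}
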